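# Two-Party Differential Privacy for Quadratic Statistics: A Near-Tight Threshold for Key Agreement

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties hold $x,y\in\{-1,1\}^n$ and want to publish a differentially private estimate of a joint statistic. Haitner, Mazor, Silbak and Tsfadia [STOC '22] showed that non-trivial accuracy for the inner product requires key agreement, and asked for a characterization covering other statistics. We give one for every bilinear form $x^\top Ay$, for constant $\varepsilon$ and root-mean-square error. The threshold is a weighted Schatten-$2/3$ norm $\gamma(A)$.

Without cryptography, and for $0<\delta\le 1/(8n)$, the optimal worst-case error is $\gamma(A)$ plus the sensitivity, up to a factor $O(\log(1/\delta))$. A computationally private protocol with error $\gamma(A)/\mathrm{polylog}(n)$ yields a non-uniform key-agreement protocol. If $\varepsilon$ is below a universal constant, a constant-factor improvement on $\gamma(A)$ suffices. We also find the threshold, up to a constant, for nonlinear statistics in which each bit interacts with a bounded number of the other party's bits.

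Finally, we answer a second question of Haitner et al. The inner product of two independent computational strong Santha–Vazirani sources has min-entropy $\frac12\log n-O(1)$, when unpredictability holds against non-uniform predictors that may abstain.

## 1 Introduction

Differential privacy limits how much a published analysis can depend on one record.

**Definition 1.1** ([DMNS06]). A randomized map $T$ is $(\varepsilon,\delta)$-*differentially private* (DP) if $\Pr[T(z)\in\mathcal E]\le e^\varepsilon\Pr[T(z')\in\mathcal E]+\delta$ for all events $\mathcal E$ and all $z,z'$ differing in one coordinate.

A curator who sees all the data can estimate any real statistic with error proportional to its sensitivity. Two parties who each hold part of the data may have to do much worse. The inner product has constant sensitivity, but McGregor et al. [MMP+10] showed that every two-party DP protocol for it has error $\widetilde\Omega(\sqrt n)$.

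In *computational* differential privacy (CDP) [BNO08, MPRV09], only efficiently recognizable events count. Oblivious transfer then lets the parties match the curator, and Vadhan [Vad17] asked which assumptions such gains need. Haitner, Mazor, Silbak and Tsfadia [HMST22] proved that error $o(\sqrt n)$ for the inner product implies key agreement. With Yan [HMSTY25], they later derived oblivious transfer from error $O(n^{1/6})$.

Both papers pose the extension to other statistics as a main open problem. Their reductions have one of the two parties disclose each coordinate, which leaves the parties with additive shares of the inner product. For a dense matrix $A$, splitting $x^\top Ay$ in this way forces one party to disclose its entire input.

**Question 1.2.** For a given statistic, what accuracy is possible without cryptography, and does better accuracy require key agreement?

### 1.1 Our Results

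We write a statistic as
$$f(x,y)=g(x,y)+f_{\mathsf A}(x)+f_{\mathsf B}(y).$$
Here $g$ is a multilinear polynomial in which every monomial involves both parties. We scale $f$ so that the largest coefficient of $g$ has absolute value $1$, and assume that $f_{\mathsf A},f_{\mathsf B}$ are efficiently computable and polynomially bounded. Let $\Delta$ be the largest change in $f$ caused by flipping one bit.

Throughout, the output is part of the transcript. *Error* means root-mean-square error, on uniform inputs unless we say worst-case. Protocols and adversaries are non-uniform, and CDP has negligible $\delta$. Our lower bounds need privacy only against an observer of the transcript.

#### 1.1.1 Quadratic statistics

We call $f$ *quadratic* if $g=x^\top Ay$. Examples include weighted and lagged correlations, and the number of pairs from two private sets that satisfy an arbitrary join predicate. Define
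$$\gamma(A)=\max_{P,Q}\big\|P^{1/2}AQ^{1/2}\big\|_{2/3},\qquad \|B\|_{2/3}=\Big(\sum_k\sigma_k(B)^{2/3}\Big)^{3/2}.$$
The $\sigma_k$ are singular values, and $P,Q$ range over nonnegative diagonal matrices of trace $1$.

**Theorem 1.3** (Main result). For every constant $\varepsilon>0$ there is a constant $C$ such that the following holds for every quadratic statistic. An efficient $\varepsilon$-CDP protocol with error at most $\gamma(A)/(\log n)^C$ implies a non-uniform key-agreement protocol.

There are also universal constants $\varepsilon_0,c>0$ such that error $c\,\gamma(A)$ suffices when $\varepsilon\le\varepsilon_0$.

The same quantity governs unconditional protocols.

**Theorem 1.4** (The information-theoretic error). Let $f$ be quadratic and $0<\delta\le1/(8n)$.

1. For $\varepsilon\le1$, some $(\varepsilon,\delta)$-DP protocol has worst-case error $O\big(\Delta/\varepsilon+\gamma(A)\log(1/\delta)/\varepsilon^2\big)$. It also protects each party from the other.
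2. Every $(\varepsilon,\delta)$-DP protocol has error at least $\gamma(A)/(6e^\varepsilon)$, and worst-case error $\Omega(e^{-\varepsilon/2}\Delta)$.

With key agreement, one party can send its input encrypted and the other can act as the curator. This gives an equivalence.

**Corollary 1.5.** Let $\varepsilon$ be constant, let $f$ be quadratic, and suppose $2\Delta/\varepsilon\le\gamma(A)/(\log n)^C$. An efficient protocol with error $2\Delta/\varepsilon$ that is $\varepsilon$-CDP against an external observer exists if and only if non-uniform key agreement exists.

The following values are computed in Section 6. Randomized response has error of order $\|A\|_F$, so the last row shows that it can be far from optimal.

| Statistic | $\Delta$ | $\gamma(A)$ | $\lVert A\rVert_F$ |
|---|---|---|---|
| $\sum_i x_iy_i$ | $2$ | $\sqrt n$ | $\sqrt n$ |
| $\sum_i w_ix_iy_i$ | $2\lVert w\rVert_\infty$ | $\lVert w\rVert_2$ | $\lVert w\rVert_2$ |
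| $\sum_i\sum_{0\le d<m}x_iy_{i+d\bmod n}$, for $m<n$ | $2m$ | $\Theta(\sqrt n)$ | $\sqrt{nm}$ |

For the inner product itself, Theorem 1.3 does not subsume [HMST22]. Their result also covers protocols that are accurate only with small probability, and their key-agreement protocol is uniform.

#### 1.1.2 Local statistics

Call $f$ *$k$-local* if each bit shares monomials of $g$ with at most $k$ bits of the other party. This covers sums of arbitrary functions of aligned constant-size records or of short sliding windows. For $g=\sum_{I,J}g_{I,J}x^Iy^J$, put $\Phi^2=\sum_{I,J}|I||J|\,g_{I,J}^2$.

**Theorem 1.6.** Let $k,\varepsilon$ be constants and let $f$ be $k$-local. Some $(\varepsilon,0)$-DP protocol has worst-case error $O_{k,\varepsilon}(\Phi+\Delta)$. An efficient $\varepsilon$-CDP protocol with error at most $c\,\Phi/(ke^{2\varepsilon})$ implies non-uniform key agreement, where $c>0$ is universal.

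#### 1.1.3 Computational Santha–Vazirani sources

An ensemble $X$ over $\{-1,1\}^n$ is a *computational strong $\alpha$-SV source* if every polynomial-size predictor $\mathsf P$ with outputs in $\{-1,1,\bot\}$ satisfies, for all $i$,
$$\Pr[\mathsf P(X_{-i})=-X_i]\ge\alpha\Pr[\mathsf P(X_{-i})=X_i]-\mathrm{negl}(n).$$
Haitner et al. asked whether their two-source condenser works for computational sources [HMST22, Section 1.1.2]. Under this definition, it does.

**Theorem 1.7.** Let $\alpha\in(0,1]$ be constant, and let $X,Y$ be independent computational strong $\alpha$-SV sources. For large $n$,
$$H_\infty(\langle X,Y\rangle)\ge\tfrac12\log n-3\log(1/\alpha)-10.$$

Predictors must be allowed to abstain. Otherwise the definition would admit a source that is uniform half the time and all ones half the time.

### 1.2 Additional Related Work

For Boolean functionalities such as XOR, non-trivial CDP protocols imply oblivious transfer [HMSS19], strengthening [GKM+16, HNO+20]. Alabi and Khabiboulline [AK26] study two-party privacy with quantum resources. Our protocols are classical.

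Optimizing correlated Gaussian noise is the idea of the matrix mechanism [LHR+10]. Factorization norms describe the error of linear queries in the central and local models [NTZ13, ENU20], and have been used for pairwise statistics in the local model [GKK+23]. Theorem 1.4 is a two-party counterpart of this work. We know of no earlier two-party characterization for general $A$.

Our divergence identity generalizes the four-point identity of [HMST22, Section 2.1]. Lemma 4.7 is an integration by parts of the kind used in fingerprinting arguments [DSS+15].

### 1.3 Open Questions

Does beating $\gamma(A)$ imply oblivious transfer when each party must be protected from the other? Can the polylogarithmic loss for large $\varepsilon$ be removed, and can accuracy with constant probability replace root-mean-square accuracy? The threshold for non-local statistics of higher degree also remains open.

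### 1.4 Paper Organization

Section 2 outlines the argument, and Section 3 fixes notation. Section 4 gives the key-agreement protocol and its analysis, using tools from Sections 5 and 8. Section 6 proves the unconditional results. Section 7 proves Theorem 1.7.

## 2 Our Technique

**The threshold.** Given the transcript of a DP protocol, the inputs are independent and each bit is unpredictable from the rest. Their covariance matrices $\Sigma,\Sigma'$ therefore have inverses with bounded diagonals. The variance of $x^\top Ay$ is at least $\operatorname{tr}(\Sigma A\Sigma'A^\top)$, and the minimum of this expression is of order $\gamma(A)^2$.

Conversely, the parties can publish noisy copies $\hat x,\hat y$ with the minimizing covariances and use
$$x^\top Ay=x^\top A\hat y+\hat x^\top Ay-\hat x^\top A\hat y+(\hat x-x)^\top A(\hat y-y).\tag{1}$$
Each of the first two terms is known to one party, the third is public, and the last is the error.

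**The key.** After running the given CDP protocol, our parties publish copies $\hat x,\hat y$ that are more precise than privacy would allow. They keep the first two terms of (1) secret. Party $\mathsf A$ takes $x^\top A\hat y$ as its key. Party $\mathsf B$ approximates it by substituting the protocol's output into (1).

**Secrecy.** Fix the CDP transcript, and let $\psi(x,y)$ be an eavesdropper's estimate of the key, averaged over the added noise. If she is accurate, then $\nabla_x\psi\approx0$ and $\nabla_y\psi\approx A^\top x$ at the true input. So for a suitable matrix $M$, the vector field
$$\big(-M(\nabla_y\psi-A^\top x),\ M^\top\nabla_x\psi\big)$$
is small there. Mixed derivatives commute, so its divergence is exactly $\langle M,A\rangle$. A small field with large divergence has coordinates that grow sharply when the corresponding bit is flipped, and this violates privacy.

**Choosing the noise.** On the cube, Gaussian noise supports this calculation only when one bit flip is small compared with the noise. We therefore combine Gaussian noise with randomized response, for which the calculation is exact. For small $\varepsilon$, first-order optimality of the noise supplies $M$.

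For large $\varepsilon$, the CDP transcript may be more informative than our Gaussian noise. But it cannot be informative at every spectral scale at once, and the parties choose their scale at random after it is produced.

## 3 Preliminaries

**Notation.** Logarithms are in base $2$. The security parameter is $\kappa$, and $4\le n\le\mathrm{poly}(\kappa)$. Asymptotic hypotheses and conclusions are for all large $\kappa$. Real numbers are kept to polynomially many bits, and we suppress the negligible errors this causes.

We write $z=(x,y)$, and $z^{\oplus i}$ for $z$ with bit $i$ flipped. The discrete derivative is $\partial_i\psi(z)=z_i(\psi(z)-\psi(z^{\oplus i}))/2$. The mixed Hessian of $g$ is $H(z)_{ij}=\partial_{x_i}\partial_{y_j}g(z)$, which equals $A_{ij}$ in the quadratic case.

**Matrices.** Let $\langle M,A\rangle=\operatorname{tr}(MA^\top)$. Let $\mathcal G_h$ be the set of positive semidefinite matrices whose diagonal entries are at most $h$. For $W\succeq0$, put
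$$\|W\|_{\mathcal G}=\max_{G\in\mathcal G_1}\operatorname{tr}(GW).$$
In particular, $\sigma^\top W\sigma\le\|W\|_{\mathcal G}$ for every sign vector $\sigma$.

For positive definite $F,F'$ indexed by $S,S'\subseteq[n]$, define
$$\mathrm{err}(F,F')^2=\operatorname{tr}\big(F^{-1}A_{S,S'}F'^{-1}A_{S,S'}^\top\big).$$
This does not increase when $F$ or $F'$ grows in the semidefinite order, or is replaced by a principal submatrix. Also, $\mathrm{err}(tF,tF')=\mathrm{err}(F,F')/t$.

**Proposition 3.1** (proved in Section 6). We have $\gamma(A)=\inf\mathrm{err}(F,F')$, over positive definite $n\times n$ matrices $F,F'\in\mathcal G_1$.

Our scaling gives $1\le\gamma(A)\le n$. We use two standard facts [Bha97]. Hölder's inequality gives $\|XYZ\|_{2/3}\le\|X\|_F\|Y\|_F\|Z\|_F$. Rotfel'd's inequality says that $\|\cdot\|_{2/3}^{2/3}$ is subadditive.

**Privacy.** Let $T(z)$ be the transcript of a protocol on input $z$. The protocol is *$\varepsilon$-CDP* if Definition 1.1 holds, with negligible $\delta$, for the events recognized by any polynomial-size circuit family.

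A function is *efficient* if it is polynomially bounded and polynomial-size circuits approximate it to any inverse-polynomial precision. For efficient $\psi\ge0$ and neighboring $z,z'$, CDP gives
$$\mathbb E\,\psi(T(z))\le e^\varepsilon\,\mathbb E\,\psi(T(z'))+\mathrm{negl}.\tag{2}$$
To see this, use a test that accepts with probability proportional to $\psi$. The function $\psi$ may have $z$ hardwired.

**Key agreement.** In a key-agreement protocol, two polynomial-size parties output bits that agree except with negligible probability. No polynomial-size eavesdropper predicts the bit with non-negligible advantage.

We fix the constant $h=10^{-10}$, which is not optimized.

## 4 Key Agreement from Differentially Private Statistics

### 4.1 The Protocol

A *release* for $\mathsf A$ is a triple $(S,D,G)$. Here $S\subseteq[n]$, $D$ is a positive diagonal matrix, $G\in\mathcal G_h$, and both matrices are indexed by $S$. Put $F=D+G$. Party $\mathsf A$ publishes:

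- the bits $x_i$ for $i\notin S$;
- independent values $\tilde x_i\in\{\pm\sqrt{1+1/D_{ii}}\}$ with mean $x_i$, for $i\in S$;
- the vector $\xi=G^{1/2}x_S+\zeta$, where $\zeta$ is standard Gaussian.

Define $\hat x_S=F^{-1}(D\tilde x+G^{1/2}\xi)$, and $\hat x_i=x_i$ for $i\notin S$. Then $\hat x_S$ has mean $x_S$ and covariance $F^{-1}$. So $s=F(\hat x_S-x_S)$ has mean zero and covariance $F$.

Primes denote the corresponding objects for $\mathsf B$. Vectors and matrices indexed by $S$ or $S'$ are extended by zeros when needed.

**Protocol 4.1.** The parameters are a protocol $\Pi$ for $f$, and a distribution over pairs of releases together with a number $a>0$.

1. The parties sample uniform $x,y$ and run $\Pi$, obtaining the output $\mathrm{out}$.
2. They publicly sample the pair of releases and $a$, and perform the releases.
3. They locally output
$$O_{\mathsf A}=\frac{g(x,\hat y)+f_{\mathsf A}(x)}a,\qquad O_{\mathsf B}=\frac{\mathrm{out}-f_{\mathsf B}(y)+g(\hat x,\hat y)-g(\hat x,y)}a.$$

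The outputs satisfy
$$a(O_{\mathsf B}-O_{\mathsf A})=(\mathrm{out}-f(x,y))+\big[g(\hat x,\hat y)-g(x,\hat y)-g(\hat x,y)+g(x,y)\big].\tag{3}$$
For quadratic $f$, the bracket has root mean square $\mathrm{err}(F,F')$.

### 4.2 The Main Lemma

For the analysis, attach to each outcome of Step 2 an efficient matrix $M(z)$ indexed by $S\times S'$. We require that $M_{ij}$ depend on neither $x_i$ nor $y_j$. Put
$$W=MF'M^\top,\qquad W'=M^\top FM,$$
and let $\overline W,\overline W'$ be their averages over the choice in Step 2. Define
$$\beta=\sqrt{\mathbb E_z\,x^\top\overline Wx}+\frac{e^\varepsilon-1}2\sqrt{\mathbb E_z\|\overline W\|_{\mathcal G}},$$
and define $\beta'$ in the same way from $y$ and $\overline W'$.

The following lemma measures how far a release is from being linear.

**Lemma 4.2.** Fix $x$. There is a mean-zero vector $\nu$, determined by $x$ and the published values, with the following property. For every bounded function $\phi$ of those values and every $i\in S$,
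$$\partial_{x_i}\mathbb E\phi=\mathbb E[\phi\,(s_i+\nu_i)].$$
Moreover, $\operatorname{Cov}\nu\preceq8hD+N$ for some $N\in\mathcal G_{4h^2}$. If $G=0$, then $\nu=0$.

*Proof.* Write $s=r+w$, with $r=D(\tilde x-x_S)$ and $w=G^{1/2}\zeta$. Flipping $x_i$ multiplies the likelihood of the published values by
$$(1-2x_ir_i)\,\Lambda_i,\qquad \Lambda_i=e^{-2x_iw_i-2G_{ii}}.$$
The identity therefore holds with
$$\nu_i=\big[x_i(1-\Lambda_i)/2-w_i\big]+r_i(\Lambda_i-1).$$
We have $\mathbb E\Lambda_i=1$, $\operatorname{Var}\Lambda_i=e^{4G_{ii}}-1$ and $\mathbb E[w_i\Lambda_i]=-2x_iG_{ii}$. So the bracket has variance $(e^{4G_{ii}}-1-4G_{ii})/4\le4h^2$. The terms $r_i(\Lambda_i-1)$ are uncorrelated with one another and with all the brackets. Their variances are at most $8hD_{ii}$. ∎

**Lemma 4.3** (Main lemma). Let $\Pi$ be $\varepsilon$-CDP, and let $a^{-1}$ and the entries of $D^{\pm1},D'^{\pm1}$ be polynomially bounded. Assume that $f$ is quadratic, or that $G=G'=0$ always.

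Suppose a polynomial-size eavesdropper with polynomially bounded output estimates $O_{\mathsf A}$ with error $\ell$. Then
$$\mathbb E\,\frac{\langle M,H\rangle}a\le\ell\,\Big(\beta+\beta'+\|\nu^\top Ms'\|_{L^2}+\|s^\top M\nu'\|_{L^2}\Big)+\mathrm{negl}.$$

We prove Lemma 4.3 in Section 4.4, after deriving the theorems from it.

### 4.3 Proving Theorems 1.3 and 1.6

A gap between the eavesdropper's error and $\mathsf B$'s error is enough for key agreement.

**Lemma 4.4** (proved in Section 8). Suppose an efficient protocol gives the parties real outputs with $\mathbb E\,O_{\mathsf A}^4\le\mathrm{poly}(\kappa)$ and $\|O_{\mathsf A}-O_{\mathsf B}\|_{L^2}\le2$. Suppose every eavesdropper as in Lemma 4.3 has error at least $150$. Then key agreement exists.

**Definition 4.5.** A *plan* for $A$ consists of two releases, a number $a>0$ and a constant matrix $M$ satisfying the following.

1. $\mathrm{err}(F,F')\le a$ and $\langle M,A\rangle\ge a/60$.
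2. $\operatorname{tr}(FW)=\operatorname{tr}(F'W')\le1$ and $\|W\|_{\mathcal G},\|W'\|_{\mathcal G}\le1/h$.

**Lemma 4.6** (proved in Section 5). For every constant $\varepsilon$ there is $C$ such that every $A$ has a distribution over $O(n^2)$ plans with $\beta,\beta'\le2\sqrt h$. In each plan $a\ge\gamma(A)/(\log n)^C$, and the entries of $D^{\pm1},D'^{\pm1}$ are $O(n)$.

If $\varepsilon\le h$, a single plan with $a\ge h\gamma(A)/2$ suffices.

*Proof of Theorem 1.3.* Run Protocol 4.1 with the plans of Lemma 4.6, given to the parties as advice. The error of $\Pi$ is at most $a$ for every plan, so (3) gives $\|O_{\mathsf A}-O_{\mathsf B}\|_{L^2}\le2$.

The two releases are independent given $z$. Hence Lemma 4.2 gives, for each plan,
$$\mathbb E(\nu^\top Ms')^2\le8h\operatorname{tr}(DW)+4h^2\|W\|_{\mathcal G}\le12h.$$
The same bound holds for $s^\top M\nu'$. Lemma 4.3 now yields $1/60\le11\sqrt h\,\ell+\mathrm{negl}$, so $\ell\ge150$. Lemma 4.4 completes the proof, with $\varepsilon_0=h$ and $c=h/2$. ∎

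*Proof of the key-agreement part of Theorem 1.6.* Put $\rho=h/(ke^{2\varepsilon})$. Both parties use the release $([n],I/\rho,0)$. Take $a=2\rho\Phi$ and $M=H$.

The bracket in (3) is $\sum_{I,J}g_{I,J}(\hat x^I-x^I)(\hat y^J-y^J)$. On uniform inputs its terms are orthogonal. Since $|I|,|J|\le k$, its second moment is
$$\sum_{I,J}g_{I,J}^2\big((1+\rho)^{|I|}-1\big)\big((1+\rho)^{|J|}-1\big)\le4\rho^2\Phi^2=a^2.$$
So the outputs are within $L^2$ distance $2$ whenever $\Pi$ has error at most $a$.

We have $\mathbb E\|H\|_F^2=\Phi^2$. Each row and column of $H$ has at most $k$ nonzero entries, so
$$\|HH^\top\|_{\mathcal G}\le\sum_j\|He_j\|_1^2\le k\|H\|_F^2,$$
and likewise for $H^\top H$. Thus $\beta,\beta'\le e^\varepsilon\Phi\sqrt{k/\rho}$. Since $\nu=\nu'=0$, Lemma 4.3 gives $\ell\ge1/(4\sqrt h)-\mathrm{negl}$. Apply Lemma 4.4. ∎

### 4.4 Proving the Main Lemma

We first show that privacy bounds the divergence of an efficient vector field.

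**Lemma 4.7.** Let $u(z,t)\in\mathbb R^n$ be efficient, and let $\operatorname{div}_xu=\sum_i\partial_{x_i}u_i$ with $t$ held fixed. For uniform $z$ and $t\sim T(z)$,
$$|\mathbb E\operatorname{div}_xu|\le|\mathbb E\langle x,u\rangle|+\frac{e^\varepsilon-1}2\,\mathbb E\|u\|_1+\mathrm{negl}.$$
The same holds with $y$ in place of $x$.

*Proof.* Changing variables $z\mapsto z^{\oplus i}$ in the flipped term gives
$$\mathbb E[\partial_{x_i}u_i-x_iu_i]=\tfrac12\,\mathbb E\Big[x_i\big(u_i(z,T(z^{\oplus i}))-u_i(z,T(z))\big)\Big].$$
For each $z$, apply (2) in both directions to the positive and negative parts of $u_i(z,\cdot)$. This bounds the right side in absolute value by $\frac12(e^\varepsilon-1)\mathbb E|u_i|+\mathrm{negl}$. Sum over $i$. ∎

*Proof of Lemma 4.3.* Let $\phi$ be the eavesdropper's estimate, and let $d=\phi-O_{\mathsf A}$. For an input $z$ and an arbitrary string $t$ in place of the transcript of $\Pi$, let $\mathbb E_{z,t}$ denote expectation over Step 2. Define
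$$u(z,t)=\mathbb E_{z,t}[d\,Ms'],\qquad v(z,t)=\mathbb E_{z,t}[d\,M^\top s].$$
Both can be estimated by sampling, so both are efficient.

*The fields are small.* Put $\ell(z,t)^2=\mathbb E_{z,t}\,d^2$. For any sign vector $\sigma$, Cauchy–Schwarz gives
$$|\langle\sigma,u(z,t)\rangle|\le\ell(z,t)\sqrt{\sigma^\top\overline W\sigma}.$$
Use this with $\sigma=x$ and with $\sigma$ the signs of $u$. Since $\mathbb E\,\ell(z,T(z))^2=\ell^2$, Lemma 4.7 and Cauchy–Schwarz give
$$|\mathbb E\operatorname{div}_xu|\le\ell\beta+\mathrm{negl},\qquad|\mathbb E\operatorname{div}_yv|\le\ell\beta'+\mathrm{negl},\tag{4}$$
where the second bound is symmetric to the first.

*Their divergence is large.* Fix $z$ and the choice of releases. The value $O_{\mathsf A}$ is independent of $\mathsf A$'s noise, so $\mathbb E[O_{\mathsf A}s]=0$. For $j\in S'$ we also have
$$\mathbb E[O_{\mathsf A}s'_j]=\partial_{y_j}g(z)/a.$$
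In the quadratic case this follows from $\mathbb E[\hat y_{S'}s'^\top]=I$. When $G'=0$, it follows from Lemma 4.2 and $\mathbb E\,g(x,\hat y)=g(x,y)$. Therefore
$$u=\mathbb E_{z,t}\big[\phi\,Ms'-M\nabla_yg/a\big],\qquad v=\mathbb E_{z,t}\big[\phi\,M^\top s\big].$$

Differentiate using Lemma 4.2, recalling that $M_{ij}$ depends on neither $x_i$ nor $y_j$:
$$\operatorname{div}_xu=\mathbb E_{z,t}\big[\phi\,(s+\nu)^\top Ms'-\langle M,H\rangle/a\big],\qquad\operatorname{div}_yv=\mathbb E_{z,t}\big[\phi\,s^\top M(s'+\nu')\big].$$
On subtracting, the term $\phi\,s^\top Ms'$ cancels:
$$\operatorname{div}_yv-\operatorname{div}_xu=\mathbb E_{z,t}\frac{\langle M,H\rangle}a+\mathbb E_{z,t}\big[d\,(s^\top M\nu'-\nu^\top Ms')\big].$$
We replaced $\phi$ by $d$ here. This is valid because $s$ and $\nu$ have mean zero and are independent of $(O_{\mathsf A},s',\nu')$.

Now average over $z$ and $t\sim T(z)$. Bound the left side by (4) and the last term by Cauchy–Schwarz. ∎

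## 5 Constructing the Plans

This section proves Lemma 4.6 and uses only linear algebra. Write $\gamma=\gamma(A)$.

### 5.1 Optimal Noise and Small $\varepsilon$

For $F\succ0$ and a subspace $V$, define the symmetric matrix $F_V^{-1}$ by
$$w^\top F_V^{-1}w=\max_{u\perp V}\,(2w^\top u-u^\top Fu).$$
It is the covariance that would remain if the directions in $V$ were known exactly. If the columns of $U$ are a basis of $V^\perp$, then $Z=F_V^{-1}$ equals $U(U^\top FU)^{-1}U^\top$. It satisfies $Z\preceq F^{-1}$, $ZFZ=Z$, $ZV=0$ and $dZ=-Z\,dF\,Z$.

**Lemma 5.1.** Fix $F_0,F_0'\succ0$ and subspaces $V,V'$. Choose $G_1,G_1'\in\mathcal G_h$ to minimize
$$b=\operatorname{tr}\big(F_V^{-1}A\,(F')_{V'}^{-1}A^\top\big)^{1/2},\qquad\text{where }F=F_0+G_1,\quad F'=F_0'+G_1'.$$
Then there is $M$ with $\langle M,A\rangle=b$ that satisfies item 2 of Definition 4.5 for $F,F'$. Moreover, $M^\top V=0$ and $MV'=0$.

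*Proof.* If $b=0$, take $M=0$. Otherwise let $Z=F_V^{-1}$, $Z'=(F')_{V'}^{-1}$ and $M=ZAZ'/b$. Then $\langle M,A\rangle=b$, $W=ZAZ'A^\top Z/b^2$ and $\operatorname{tr}(FW)=1$.

The derivative of $b^2$ when $G_1$ moves in direction $E$ is $-b^2\operatorname{tr}(EW)$. By minimality, every $G\in\mathcal G_h$ satisfies $\operatorname{tr}(GW)\le\operatorname{tr}(G_1W)\le1$. The argument for $W'$ is symmetric. ∎

*Proof of Lemma 4.6 for $\varepsilon\le h$.* Apply Lemma 5.1 with $F_0=F_0'=I/h$ and $V=V'=\{0\}$. Use the releases $([n],I/h,G_1)$ and $([n],I/h,G_1')$, and set $a=b$.

Proposition 3.1 gives $a\ge\gamma/(h+1/h)\ge h\gamma/2$. From $\operatorname{tr}(FW)\le1$ we get $\operatorname{tr}W\le h$. Hence $\beta\le\sqrt h+\varepsilon/\sqrt h\le2\sqrt h$, and likewise for $\beta'$. ∎

### 5.2 Arbitrary Constant $\varepsilon$

**Lemma 5.2.** For every integer $K\ge1$ there is $C$ such that the following holds. For all $A$ and all $J,J'\in\mathcal G_1$, there is a plan with
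$$a\ge\gamma/(\log n)^C,\qquad\operatorname{tr}(JW),\ \operatorname{tr}(J'W')\le\frac2{Kh}.$$
The diagonal entries of its matrices $D,D'$ lie in $[1/(4n),2nK]$.

*Proof of Lemma 4.6.* Take $K=\lceil2e^{2\varepsilon}/h^2\rceil$. Apply the minimax theorem to the payoff $\operatorname{tr}(JW)+\operatorname{tr}(J'W')$. One player ranges over the compact convex set $\mathcal G_1\times\mathcal G_1$. The other ranges over the convex hull of the pairs $(W,W')$ from Lemma 5.2.

We obtain a mixture with $\|\overline W\|_{\mathcal G}+\|\overline W'\|_{\mathcal G}\le5/(Kh)$. By Carathéodory's theorem, $O(n^2)$ plans suffice. Then $\beta,\beta'\le e^\varepsilon\sqrt{5/(Kh)}\le2\sqrt h$. ∎

To prove Lemma 5.2, we split $J$ into three spectral parts. Randomized response dominates the low part, the middle part has small diagonal, and $M$ avoids the high part. The next claim will show that avoiding the high part costs little.

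**Claim 5.3.** Let $P$ be a positive diagonal matrix with $\operatorname{tr}P\le1$, and give coordinate $i$ weight $P_{ii}$. Let
$$F=\lambda P^{-1}+G,\qquad F_+=\lambda_+P^{-1}+G_+,$$
where $\lambda,\lambda_+>0$, $G\in\mathcal G_{2h}$ and $G_+\in\mathcal G_h$. Let $\dim V\le r:=2K/\lambda_+$ and $0<\eta<1$.

Then there is $G^*\succeq0$, with diagonal at most $5h$ outside a set of weight at most $\eta$, such that
$$(\lambda P^{-1}+G^*)^{-1}\preceq F_V^{-1}+B\,F_+^{-1},\qquad B=\frac{38K}{h\eta^2}.$$

*Proof.* Replace each of $F,F_+,G,G_+,G^*$ by its image under $X\mapsto P^{1/2}XP^{1/2}$, and replace $V$ by $P^{1/2}V$. Now $F=\lambda I+G$ with $\operatorname{tr}G\le2h$, and $F_+=\lambda_+I+G_+$ with $\operatorname{tr}G_+\le h$.

Enlarge $V$ by the eigenvectors of $G$ whose eigenvalues exceed $h\eta/(4r)$. The new space has dimension at most $9r/\eta$. Let $\Theta$ be the orthogonal projection onto it, and let $G_0$ be the part of $G$ with the remaining eigenvalues. Set
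$$R=2\,\Theta G_0\Theta+\Theta F_+\Theta/B,\qquad G^*=2G+R.$$

Since $G_0$ vanishes on the added eigenvectors, $\operatorname{tr}(\Theta G_0\Theta)\le h\eta/4$. Also $\operatorname{tr}(\Theta F_+\Theta)\le19K/\eta$. So $\operatorname{tr}R\le h\eta$, and $R_{ii}\le hP_{ii}$ outside a set of weight at most $\eta$. This gives the diagonal bound.

Given $x$, put $v=\Theta x$ and $u=x-v$. Then $u\perp V$ and
$$u^\top Fu=\lambda\|u\|^2+u^\top G_0u\le\lambda\|x\|^2+2x^\top Gx+2v^\top G_0v.$$
Hence $x^\top(\lambda I+G^*)x\ge u^\top Fu+v^\top F_+v/B$. Substitute this into
$$w^\top(\lambda I+G^*)^{-1}w=\max_x\big(2w^\top x-x^\top(\lambda I+G^*)x\big),$$
and maximize over $u$ and $v$ separately. ∎

*Proof of Lemma 5.2.* Let $L$ be the larger of $\lceil\log n\rceil+3$ and a sufficiently large integer depending on $K$. Put
$$\eta_l=L^{-2K-1-2l},\qquad\Omega=L^{12K+8}.$$

**Step 1: weights.** Let $P_*,Q_*$ attain $\gamma$, and put $P=(P_*+I/n)/2$ and $Q=(Q_*+I/n)/2$. We weigh rows by $P$ and columns by $Q$.

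Consider $P_*^{1/2}AQ_*^{1/2}$. A set of rows of $P_*$-weight $\theta$ has $\|\cdot\|_{2/3}^{2/3}$ at most $\theta^{1/3}\gamma^{2/3}$, as one sees by renormalizing the weights. The same holds for columns. By subadditivity, deleting rows of $P$-weight at most $1/128$ and columns of $Q$-weight at most $1/128$ leaves $\|\cdot\|_{2/3}^{2/3}\ge\gamma^{2/3}/2$.

**Step 2: spectral types.** For an interval $\mathcal I$, take the part of $P^{1/2}JP^{1/2}$ with eigenvalues in $\mathcal I$, and multiply it on both sides by $P^{-1/2}$. Call the result $J^{\mathcal I}$. Since $\operatorname{tr}(PJ)\le1$,
$$J^{[0,\lambda]}\preceq\lambda P^{-1},\qquad\operatorname{rank}J^{(\lambda,1]}\le1/\lambda.$$

Use the grid of powers of two in $(1/(4n),1]$. For $0\le j\le K$, let $\lambda_j(i)$ be the least grid point $\lambda$ with $J^{[0,\lambda]}_{ii}\ge(j/K)J_{ii}$. The sequence of these values is the *type* of row $i$. There are at most $L^K$ types. Define column types from $J'$ and $Q$ in the same way.

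The types partition $A$ into at most $L^{2K}$ blocks. Some block keeps $\gamma(\cdot)\ge\gamma/(2L^{2K})^{3/2}$ after every deletion of weight at most $\eta_0$ from each side. Otherwise, delete the offending sets of all the blocks. Their total weight on each side is at most $1/L$, and subadditivity contradicts Step 1.

Restrict to this block, and write $\lambda_j,\lambda'_j$ for its types. Set $D_j=K\lambda_jP^{-1}$ and $D'_j=K\lambda'_jQ^{-1}$. Their entries lie in the required range.

For $j<K$, cut the spectrum at $\lambda_j$ and at $\max(\lambda_j,\lambda_{j+1}/2)$. On the block, this gives
$$J\preceq D_j/K+J_{\rm mid}+J_{\rm hi},\qquad J_{\rm mid}\in\mathcal G_{1/K},\qquad\operatorname{rank}J_{\rm hi}\le2/\lambda_{j+1}.\tag{5}$$
For $j=K$, the decomposition holds with $J_{\rm mid}=J_{\rm hi}=0$. The same applies to $J'$.

**Step 3: choosing a scale.** Let $E_{j,j'}(\eta)$ be the minimum of $\mathrm{err}(D_j+G,D'_{j'}+G')$ over $G,G'\in\mathcal G_{h/3}$ and over deletions of weight at most $\eta$ from each side of the block. Call $(j,j')$ *active* if
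$$E_{j,j'}(\eta_l)\ge\gamma/\Omega^{l+1},\qquad\text{where }l=j+j'.$$
The entries of $D_0,D_0'$ are at most $K$. By Step 2 and Proposition 3.1, $(0,0)$ is therefore active. Fix an active pair with $l$ as large as possible, and write $E=E_{j,j'}$.

Proposition 3.1 gives $E(0)\le3\gamma/h$, so $E(0)/E(\eta_l)\le2^L$. Dividing $[0,\eta_l]$ into $L$ equal intervals, we find $\eta^*\le\eta_l$ with
$$E(\eta^*+\eta_l/L)\ge a/2,\qquad\text{where }a:=E(\eta^*)\ge\gamma/\Omega^{l+1}.\tag{6}$$
Since $l\le2K$, this is the required lower bound on $a$.

Take minimizers for $E(\eta^*)$, $E_{j+1,j'}(\eta_{l+1})$ and $E_{j,j'+1}(\eta_{l+1})$, omitting any with an index above $K$. Intersect their row sets and their column sets to get $S$ and $S'$. Add their matrices to get $\widehat G,\widehat G'\in\mathcal G_h$. From now on all matrices are restricted to $S$ and $S'$.

The releases of our plan are $(S,D_j,\widehat G)$ and $(S',D'_{j'},\widehat G')$. Put $F_0=D_j+\widehat G$ and $F_+=D_{j+1}+\widehat G$, and define $F_0',F_+'$ similarly. The two successor pairs are not active. So, whenever the matrices are defined,
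$$\mathrm{err}(F_0,F_0')\le a,\qquad\mathrm{err}(F_+,F_0'),\ \mathrm{err}(F_0,F_+'),\ \mathrm{err}(F_+,F_+')\le a/\Omega.\tag{7}$$

**Step 4: the matrix $M$.** Apply Lemma 5.1 to $F_0,F_0'$, with $V,V'$ the ranges of $J_{\rm hi},J'_{\rm hi}$. This gives $F,F',b$ and $M$. Since $F_0\preceq F$ and $F_0'\preceq F'$, item 2 of Definition 4.5 also holds for our releases. By (5) and $M^\top V=0$,
$$\operatorname{tr}(JW)\le\frac1K+\frac1{Kh}\le\frac2{Kh},$$
and likewise for $J'$.

It remains to show $b\ge a/60$. Apply Claim 5.3 on both sides with $\eta=\eta_{l+1}$, obtaining $G^*$ and $G'^*$. On a side with index $K$, the subspace is zero. There we simply take $G^*=F-D_K$ (respectively $G'^*=F'-D'_K$) and omit the term containing $B$. By (7),
$$\mathrm{err}(D_j+G^*,D'_{j'}+G'^*)^2\le b^2+3B^2a^2/\Omega^2.$$

Delete the exceptional coordinates from the claim. The total deleted weight on each side is at most $\eta^*+3\eta_{l+1}\le\eta^*+\eta_l/L$. Next divide $G^*,G'^*$ by $15$. This puts them in $\mathcal G_{h/3}$ and increases the error by a factor of at most $15$. Then (6) gives
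$$a/2\le15b+26Ba/\Omega.$$
Since $B\le L^{12K+7}\le\Omega/104$, we conclude that $b\ge a/60$. ∎

## 6 The Information-Theoretic Case

*Proof of Proposition 3.1.* For positive definite $F,F'\in\mathcal G_1$, write
$$P^{1/2}AQ^{1/2}=(P^{1/2}F^{1/2})\,(F^{-1/2}AF'^{-1/2})\,(F'^{1/2}Q^{1/2}).$$
The outer factors have Frobenius norm at most $1$. Hölder's inequality gives $\gamma(A)\le\mathrm{err}(F,F')$.

For the converse, put $B=P^{1/2}AQ^{1/2}$ and $\Gamma=\|B\|_{2/3}^{2/3}$. For $\eta>0$, maximize $3\Gamma+\eta\ln\det(PQ)$ over positive diagonal $P,Q$ of trace $1$. The objective is smooth because $B$ has constant rank. Stationarity gives
$$\big((BB^\top)^{1/3}\big)_{ii}+\eta=(\Gamma+n\eta)P_{ii}.$$
Hence
$$F=\frac{P^{-1/2}\big((BB^\top)^{1/3}+\eta I\big)P^{-1/2}}{\Gamma+n\eta}$$
has unit diagonal. So does the analogous $F'$, built from $B^\top B$ and $Q$. The singular value decomposition of $B$ gives $\mathrm{err}(F,F')^2\le(\Gamma+n\eta)^2\Gamma$. Use $\Gamma\le\gamma(A)^{2/3}$ and let $\eta\to0$. ∎

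**The examples.** For $A=\operatorname{diag}(w)$, taking $F=F'=I$ and $P=Q\propto\operatorname{diag}(w_i^2)$ shows that $\gamma(A)=\|w\|_2$.

For circulant $A$, uniform weights satisfy the stationarity equation, so $\gamma(A)=\|A\|_{2/3}/n$. The window matrix has singular values $m$ and $|\sin(\pi km/n)/\sin(\pi k/n)|$ for $0<k<n$. The latter are at most $n/(2\min(k,n-k))$, so $\sum\sigma_k^{2/3}=O(n)$. The sum is also at least $\sum_k\sin^2(\pi km/n)=n/2$. Thus $\gamma(A)=\Theta(\sqrt n)$.

*Proof of Theorem 1.4(1).* Choose $F,F'\in\mathcal G_1$ with $\mathrm{err}(F,F')\le2\gamma(A)$. The parties publish
$$\hat x=x+\mathcal N(0,\tau F^{-1}),\qquad\hat y=y+\mathcal N(0,\tau F'^{-1}).$$
A bit flip moves $F^{1/2}x$ by at most $2$. So for a suitable $\tau=O(\log(1/\delta)/\varepsilon^2)$, each message is $(\varepsilon/2,\delta)$-DP by the Gaussian mechanism [DR14].

Next, $\mathsf A$ publishes $x^\top A\hat y+f_{\mathsf A}(x)$ by the $(\varepsilon/2)$-DP Laplace mechanism, using the public sensitivity bound $\Delta+2\|A\hat y\|_\infty$. Party $\mathsf B$ acts symmetrically. The output is the sum of these two messages minus $\hat x^\top A\hat y$. Privacy follows by composition.

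The last term of (1) contributes error at most $2\tau\gamma(A)$. With $w=A(\hat y-y)$, the sensitivity bound is at most $2\Delta+2\|w\|_\infty$. Since $F\in\mathcal G_1$,
$$\mathbb E\|w\|_\infty^2\le\mathbb E\,w^\top F^{-1}w\le4\tau\gamma(A)^2.$$
The Laplace noise therefore contributes $O((\Delta+\sqrt\tau\,\gamma(A))/\varepsilon)$. ∎

*Proof of Theorem 1.4(2).* Put $\alpha=1/(2+2e^\varepsilon)$. Call a transcript *bad for $i$* if, conditioned on it, the best predictor of $z_i$ from $z_{-i}$ errs with probability below $\alpha$. Privacy gives
$$\Pr[\text{bad for }i,\text{ predictor right}]\le e^\varepsilon\Pr[\text{bad for }i,\text{ predictor wrong}]+\delta.$$
So $\Pr[\text{bad for }i]\le2\delta$. With probability at least $1/2$, the transcript is bad for no $i$.

Condition on such a transcript. Then $x,y$ are independent, with covariance matrices $\Sigma,\Sigma'$. Every affine predictor of one bit from the others has squared error at least $\alpha$. Hence $\Sigma,\Sigma'$ are invertible and $\alpha\Sigma^{-1},\alpha\Sigma'^{-1}\in\mathcal G_1$.

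The term $(x-\mathbb Ex)^\top A(y-\mathbb Ey)$ is orthogonal to all functions of one party's input. Therefore
$$\operatorname{Var}f\ge\operatorname{tr}(\Sigma A\Sigma'A^\top)\ge\alpha^2\gamma(A)^2.$$
The error is thus at least $\alpha\gamma(A)/\sqrt2\ge\gamma(A)/(6e^\varepsilon)$.

For the second bound, take neighboring inputs whose values differ by $\Delta$. If the worst-case error is $\theta\Delta$, each output falls on the wrong side of the midpoint with probability at most $4\theta^2$. Privacy gives $1-4\theta^2\le4e^\varepsilon\theta^2+\delta$. ∎

*Proof of the upper bound in Theorem 1.6.* Party $\mathsf B$ publishes an unbiased randomized response $\hat y$ and a Laplace estimate of $f_{\mathsf B}(y)$, each with privacy $\varepsilon/2$. Party $\mathsf A$ publishes a Laplace estimate of $g(x,\hat y)+f_{\mathsf A}(x)$. The output is the sum of the two estimates.

Each variable occurs in at most $4^k$ monomials of $g$. So $g(x,\hat y)$ is unbiased with variance $O_{k,\varepsilon}(\Phi^2)$, and both sensitivities are at most $\Delta+O_{k,\varepsilon}(1)$. Since $\Phi\ge1$, the bound follows. ∎

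## 7 Condensing Computational Santha–Vazirani Sources

We again use a small field with large divergence. For a computational strong $\alpha$-SV source $X$ and any efficient $\psi\ge0$,
$$\mathbb E\,\psi(X^{\oplus i})\le\alpha^{-1}\,\mathbb E\,\psi(X)+\mathrm{negl}.\tag{8}$$
To see this, consider the predictor that picks a random sign $b$, outputs $-b$ with probability proportional to $\psi(X_{-i},b)$, and otherwise abstains.

*Proof of Theorem 1.7.* Let $\Sigma=\mathbb E[YY^\top]$ and $M=(I+\Sigma)^{-1}$. Then $M^2\preceq M\preceq I$ and $M\Sigma M\preceq I$. Since $\operatorname{tr}\Sigma=n$, we have $\operatorname{tr}M\ge n/2$. Predictors receive $M$ and samples of $Y$ as advice.

We first show that $\|MY\|_2$ is rarely small. Put $q=\alpha\sqrt n/16$ and
$$\chi(y)=\min\{1,e^{-(\|My\|_2-q)/2}\}.$$
A bit flip changes $\chi$ by a factor of at most $e$. Also, $2M_{ii}\le|(My)_i|+|(My^{\oplus i})_i|$. Multiply this by $\chi(y)$, sum over $i$ and apply (8):
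$$n\,\mathbb E\chi\le\frac{4\sqrt n}\alpha\,\mathbb E\big[\chi\,\|MY\|_2\big]+\mathrm{negl}\le\frac{4\sqrt n}\alpha\big(2q\,\mathbb E\chi+\sqrt n\,e^{-q/2}\big)+\mathrm{negl}.$$
The coefficient of $\mathbb E\chi$ on the right is $n/2$, so $\mathbb E\chi$ is negligible. Thus $Y^\top MY\ge\alpha^2n/256$ except with negligible probability.

Now fix a possible value $c$ of the inner product. With $\operatorname{sgn}0=0$, define the efficient field
$$u(x)=\mathbb E_Y\big[MY\operatorname{sgn}(\langle x,Y\rangle-c)\big].$$
Since $M\Sigma M\preceq I$, we have $\|u(x)\|_2\le1$ and $\mathbb E|\langle x,MY\rangle|\le\sqrt n$ for every $x$.

The integer $d=\langle x,y\rangle-c$ is even, and
$$\operatorname{sgn}d-\operatorname{sgn}(d-2x_iy_i)=x_iy_i\,\lambda(d)+\mu(d).$$
Here $\lambda(0)=1$, $\lambda(\pm2)=1/2$, $\mu(\pm2)=\pm1/2$, and all other values are zero. Consequently,
$$\sum_ix_i\big(u_i(x)-u_i(x^{\oplus i})\big)\ge\mathbb E_Y\big[\mathbf 1_{\langle x,Y\rangle=c}\,Y^\top MY\big]-\sqrt n/2.$$
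By (8), the left side has expectation at most $(1+1/\alpha)\sqrt n+\mathrm{negl}$ over $x\sim X$. Hence $\Pr[\langle X,Y\rangle=c]\le768/(\alpha^3\sqrt n)$ for large $n$. ∎

## 8 Key-Agreement Amplification from a Gap in Squared Error

We use two known results.

- **XOR lemma** [GNW11]. Suppose a bit and its side information are efficiently samplable, and every polynomial-size predictor errs with probability at least $\mu\ge1/\mathrm{poly}(\kappa)$. Then for polynomial $m$, no such predictor guesses the XOR of $m$ independent copies with probability above $1/2+(1-\mu)^m+\mathrm{negl}$.
- **Amplification** ([Hol06], as formulated in [HMST22, Section 3.8]). Let $p>p'$ be constants. Suppose the parties' bits agree with probability at least $p$. Suppose also that, conditioned on agreement, every efficient eavesdropper guesses the bit with probability at most $p'$. Then key agreement exists, by a black-box reduction.

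*Proof of Lemma 4.4.* Clip both outputs to $[-R,R]$. Choose the polynomial $R\ge10$ so that this changes $O_{\mathsf A}$ by at most $1$ in $L^2$. The outputs remain within $L^2$ distance $2$, and every eavesdropper has error at least $149$.

Party $\mathsf A$ publishes a uniform $\theta\in[-R,R]$. It then announces "continue" with probability $|O_{\mathsf A}-\theta|/(2R)$. On "continue", each party outputs the bit $\mathbf 1[O>\theta]$ for its own value $O$. Otherwise both output $0$. The bits disagree with probability
$$\frac{\mathbb E(O_{\mathsf A}-O_{\mathsf B})^2}{8R^2}\le\frac1{2R^2}.$$

Fix the transcript before $\theta$ is sent. Let $b(\theta)$ be a deterministic eavesdropper's guess after "continue", and define
$$\phi=-R+\int_{-R}^Rb(\theta)\,d\theta.$$
Her guess is wrong on a set of thresholds of measure at least $|\phi-O_{\mathsf A}|$, all on one side of $O_{\mathsf A}$. She therefore errs with probability at least $\mathbb E(\phi-O_{\mathsf A})^2/(8R^2)$. Sampling approximates $\phi$ within $L^2$ distance $1$, so this probability is at least $148^2/(8R^2)$.

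Take the XOR of $\lfloor R^2/50\rfloor$ independent copies. The parties agree with probability at least $0.99$. By the XOR lemma, an eavesdropper succeeds with probability at most $0.51$, and hence at most $0.52$ conditioned on agreement. The amplification theorem applies. ∎
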